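\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathrm{SC}}
\DeclareMathOperator{\tr}{tr}

\title{The Moderating Effect of Instant Runoff Voting\\ on Log-Concave Electorates in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a line, instant runoff voting (IRV) can have an \emph{exclusion zone}: a central set of positions that supplies the winner whenever it supplies a candidate. Tomlinson, Ugander, and Kleinberg showed that uniform voters on a hyperrectangle of dimension at least two have no nontrivial zone, leaving it unclear how much moderation survives beyond one dimension. We show that a quantitative form of it survives in every dimension. Suppose Euclidean voters follow a log-concave distribution on $\R^d$ with standard deviations $\sigma_1\ge\dots\ge\sigma_d$ along its principal axes, and let $\Lambda=\sum_i\sigma_i/\sqrt i$. For any number and placement of candidates, the winner is at most $O(\Lambda)$ farther from the mean than the most central candidate. This is tight for every Gaussian electorate with $d\ge2$. Consequently, IRV has constant metric distortion on isotropic log-concave electorates, and its worst distortion over log-concave electorates is $\Theta(\sqrt{\log d})$. We also show that the one-dimensional zone is stable. With uniform $L_p$ voters, $p\in\{1,2\}$, on $[0,1]\times\prod_{i\ge2}[0,h_i]$, if some candidate's first coordinate lies in $[1/6,5/6]$, then the winner's lies within $O(\sum_i h_i^p)$ of that interval. The implied constants are large, but they depend on neither the dimension nor the number of candidates.
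\end{abstract}

\section{Introduction}

Much of the case for one voting system over another rests on where its winners come from in the ideological space. In one dimension there are exact answers. Condorcet methods elect the median voter's favorite~\cite{black}. For instant runoff voting (IRV), Tomlinson, Ugander, and Kleinberg~\cite{tuk24} discovered an \emph{exclusion zone}: with uniform voters on $[0,1]$, any ballot that includes a candidate from $[1/6,5/6]$ yields a winner from that interval. Plurality voting offers no such guarantee.

The same authors then turned to higher dimensions~\cite{tuk25}. They proved that uniform $L_1$ or $L_2$ voters on a hyperrectangle of dimension at least two have no nontrivial IRV exclusion zone. Their proof is a chain of elections, leading from the center to a corner, in which each winner loses the next election. Since each link may move the winner only slightly, the chain does not tell us how extreme the winner of a \emph{single} election can be when a moderate runs. The difficulty is that one IRV count with $m$ candidates is itself a sequence of $m-1$ contests, and each could push the surviving moderates a little farther out. Whether IRV moderates depends on whether these pushes have a bounded sum as $m$ grows.

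In this work, we bound the sum for Euclidean voters drawn from any log-concave distribution. This class includes all Gaussians and the uniform distribution on every convex body. The bound depends only on the standard deviations $\sigma_1\ge\dots\ge\sigma_d$ of the electorate along its principal axes, through
\[
\Lambda=\sum_{i=1}^d\frac{\sigma_i}{\sqrt i}.
\]
Placing the mean voter at the origin, we prove that the winner $w$ satisfies $|w|\le|x|+O(\Lambda)$ for every candidate $x$ on the ballot (Theorem~\ref{thm:upper}). In other words, every ball about the mean is an exclusion zone up to a \emph{slack} of $O(\Lambda)$. The implied constant is absolute, and the guarantee persists if a third of the ballots are arbitrary. For every Gaussian electorate in dimension at least two, and every radius, we construct an election in which the slack is $\Omega(\Lambda)$ (Theorem~\ref{thm:lower}). This determines the worst-case moderating effect of IRV in the Gaussian spatial model up to a constant factor.

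These results also determine the order of IRV's metric distortion for log-concave voters. The distortion is bounded by an absolute constant when the electorate is isotropic, and its worst case in $\R^d$ is $\Theta(\sqrt{\log d})$ (Corollary~\ref{cor:distortion}). The published bounds we know of, which allow arbitrary voters, give $O(\log m)$ and $O(d\log\log m)$~\cite{se,afp}.

We then return to uniform $L_1$ and $L_2$ voters on hyperrectangles. If the first side has length $1$ and the others have lengths $h_i$, the slab over $[1/6,5/6]$ is an exclusion zone with slack $O(\sum_i h_i^p)$ (Theorem~\ref{thm:box}). For $L_2$ voters, this sum is the variance of the side issues relative to that of the main issue. So the one-dimensional guarantee degrades only in proportion to that relative variance, however many side issues and candidates there are. It follows that the chains built in~\cite{tuk25} for long rectangles have the shortest possible length up to a constant factor.

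\section{Related work}

Exclusion zones were introduced in~\cite{tuk24} and developed for general metric spaces in~\cite{tuk25}, which also gives an irregular planar region with a nontrivial zone for $L_1$ voters. Birmpas et al.~\cite{birmpas} study their computation on graphs. The approximate zones of~\cite{tuk25} may fail on a small fraction of candidate configurations. Our relaxation must hold for every configuration, but lets the winner land a bounded distance outside the zone. Stability of this kind is not automatic: Delemazure~\cite{delemazure} shows that IRV's independence of clones fails for approximate clones.

The closest techniques come from metric distortion~\cite{abeps}. Skowron and Elkind~\cite{se} proved that the distortion of IRV is $O(\log m)$ and $\Omega(\sqrt{\log m})$. Anagnostides, Fotakis, and Patsilinakos~\cite{afp} proved $O(d\log\log m)$ in doubling dimension $d$ and conjectured $O(d)$. We take two ideas from~\cite{afp}. One is to follow an average over a core of voters, using that a round with $k$ candidates moves at most $1/k$ of the votes. The other is to cover the core by small pieces and keep a well-behaved part of it. Our lower bound eliminates candidates layer by layer, as in~\cite{se}, but there the voters are designed along with the candidates, while ours are a given Gaussian. Other distributional models of distortion randomize the candidates~\cite{cdk} or the ballots~\cite{gs}.

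The contrast between chains and single elections has a precedent in majority rule. McKelvey~\cite{mckelvey} showed that chains of majority votes can typically lead anywhere, while Caplin and Nalebuff~\cite{cn} showed that no alternative beats the mean of a log-concave electorate by a $64\%$ majority. We follow them in applying Pr\'ekopa's theorem to voting. We also use two recent results on log-concave measures~\cite{guan,klartag}. Our division into scales is modeled on chaining, and $\Lambda$ has the order of Dudley's entropy bound for an ellipsoid with semiaxes $\sigma_i$ (see~\cite[Chapter~2]{talagrand}).

\section{Voting preliminaries}

Voters form a continuum described by a probability distribution $\mu$ with a density on $\R^d$, and $V$ denotes a random voter. A \emph{configuration} is a finite set $C$ of $m$ candidate positions. An $L_p$ voter at $v$ ranks candidates by $\|v-c\|_p$. We call $L_2$ voters \emph{Euclidean} and write $|\cdot|$ for $\|\cdot\|_2$. Candidates may stand anywhere in $\R^d$, except in Section~\ref{sec:box}, where they lie in the hyperrectangle.

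IRV repeatedly removes a candidate with the smallest share of first choices. We index rounds by the number of candidates left, so the count is
\[
C=C_m\supset C_{m-1}\supset\dots\supset C_1=\{w\},
\]
and \emph{round $k$} removes a candidate $z_k$ from $C_k$. For $k>m$ we set $C_k=C$. Our results hold however ties are broken, whether between vote shares or between a voter's nearest candidates.

A distribution is \emph{log-concave} if the logarithm of its density is concave (the value $-\infty$ is allowed). By Pr\'ekopa's theorem~\cite{prekopa}, its marginals are log-concave, and
\begin{equation}\label{eq:prekopa}
\mu\bigl((1-t)A+tB\bigr)\ge\mu(A)^{1-t}\mu(B)^t
\end{equation}
for convex sets $A,B$ and $0<t<1$. A distribution is \emph{isotropic} if it has mean zero and identity covariance. The \emph{oscillation} of a function on a set is its supremum minus its infimum there. Logarithms are natural, and $O$, $\Omega$, and $\Theta$ hide only absolute constants.

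\section{Exclusion zones with slack and their properties}

We start with the relaxation that we will study.

\begin{definition}
A nonempty set $S$ is an \emph{exclusion zone with slack $s$} if every configuration that meets $S$ is won by a candidate within distance $s$ of $S$.
\end{definition}

For closed sets, slack zero is the original notion. Positive slack can accumulate along a chain of elections, so a chain from the center to a corner does not rule out small slack. The relaxation does not help plurality. For any continuous positive voter density on $(0,1)$, however concentrated, any interior candidate can be made the plurality winner by adding rivals~\cite[Theorem~8]{tuk24}.

To bound the slack of IRV, we track what voters lose during the count. For $L_p$ voters, let
\[
f_k(v)=\min_{c\in C_k}\|v-c\|_p^p,\qquad g_k=f_{k-1}-f_k\ge0 .
\]
We call $g_k$ the \emph{loss} in round $k$.

\begin{lemma}\label{lem:loss}
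We have $\mu(g_k>0)\le1/k$. Moreover, for every $x\in C$ and every $v$,
\[
\|v-w\|_p^p-\|v-x\|_p^p\le\sum_{k=2}^m g_k(v).
\]
\end{lemma}
\begin{proof}
If $g_k(v)>0$, then $z_k$ is the unique nearest candidate to $v$ in $C_k$, and $z_k$ has the smallest of $k$ shares. The sum telescopes to $f_1(v)-f_m(v)$.
\end{proof}

Since $\sum 1/k$ diverges, we need to know that the supporters of a weak candidate lose little when their votes transfer. Log-concavity provides this.

\begin{lemma}[Transfer Lemma]\label{lem:transfer}
Let $\mu$ be log-concave, let $Q$ be convex with $\mu(Q)>0$, and let $\delta$ be a concave function with oscillation at most $\omega>0$ on $Q$. Let $A=\{v\in Q:\delta(v)>0\}$. If $\mu(A)\le\mu(Q)/N$ with $N>1$, then
\[
\int_A\delta\,d\mu\le\frac{\omega\,\mu(A)}{\log N}.
\]
\end{lemma}
\begin{proof}
We may assume $\mu(A)>0$. Let $\varphi(s)=\mu\{v\in Q:\delta(v)>s\}/\mu(Q)$. By concavity of $\delta$ and~\eqref{eq:prekopa}, $\varphi$ is log-concave. Since $\delta$ is positive somewhere on $Q$, we have $\varphi(-\omega)=1$. For $s>0$, log-concavity at the points $-\omega<0<s$ gives
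\[
\varphi(s)\le\varphi(0)^{1+s/\omega}\le\varphi(0)N^{-s/\omega}.
\]
Integrate over $s>0$ and multiply by $\mu(Q)$.
\end{proof}

The factor $1/\log N$ cancels the harmonic sum over a whole range of rounds in which $k$ is polynomial in $N$. It remains to make the oscillations summable over these ranges.

\section{IRV with log-concave voters}

Throughout this section, voters are Euclidean and $\mu$ is log-concave. After a translation and a rotation, $\mu$ has mean zero and covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. Recall that $\Lambda=\sum_i\sigma_i/\sqrt i$.

\subsection{Every central ball is an exclusion zone with slack}

We need the following two results about an isotropic log-concave random vector $X$ in $\R^D$. In both, $K_0$ is an absolute constant.
\begin{enumerate}
\item[(P)] \emph{Klartag's Poincar\'e inequality}~\cite{klartag}. Every $1$-Lipschitz function $\phi$ has $\operatorname{Var}\phi(X)\le K_0\log(2D)$.
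\item[(G)] \emph{Guan's bound}~\cite{guan} (see also~\cite{kl}). Suppose $X$ has compact support. Let $Y_t=\sqrt t\,X+Z$, where $Z$ is an independent standard Gaussian vector, and let $A_t=\operatorname{Cov}(X\mid Y_t)$. Then $\E\tr A_t^2\le K_0D$ for all $t>0$.
\end{enumerate}

Guan's bound implies that a typical voter is nearly orthogonal to all of $N$ given directions as long as $\log N$ is small compared with $D$. Related estimates with logarithmic factors in $D$ appear in~\cite{el}, but we cannot afford such factors.

\begin{lemma}\label{lem:max}
If $X$ is isotropic and log-concave in $\R^D$, $N\ge2$, and $|\theta_1|,\dots,|\theta_N|\le1$, then
\[
\E\max_i\langle X,\theta_i\rangle=O\bigl((D\log N)^{1/4}\bigr).
\]
\end{lemma}
\begin{proof}
By conditioning on large balls, renormalizing, and passing to the limit, we may assume compact support. Let $s\ge0$ be the expectation in question. We use the standard identities $\frac{d}{dt}I(X;Y_t)=\frac12\E\tr A_t$ for mutual information~\cite{gsv} and $\frac{d}{dt}\E\tr A_t=-\E\tr A_t^2$ (see~\cite{kl}). Since $\tr A_0=D$, these and (G) give
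\[
I(X;Y_t)\ge\frac{tD}{2}-\frac{K_0t^2D}{4}.
\]
On the other hand, $I(X;Y_t)$ is at most the expected relative entropy of the conditional law of $Y_t$ given $X$ with respect to any fixed law. Take the uniform mixture of the Gaussians with means $\sqrt t\,s\theta_i$ and identity covariance. Its density is at least $1/N$ times that of each component, so
\[
I(X;Y_t)\le\log N+\frac t2\,\E\min_i|X-s\theta_i|^2\le\log N+\frac t2(D-s^2).
\]
Hence $s^2\le2(\log N)/t+K_0tD/2$. Now set $t=\sqrt{(\log N)/D}$.
\end{proof}

For Gaussian $X$, both (P) and Lemma~\ref{lem:max} are classical, so the Gaussian case of what follows does not rely on~\cite{guan,klartag}. We can now prove our main result.

\begin{theorem}\label{thm:upper}
With Euclidean voters drawn from a log-concave distribution of mean zero, the IRV winner $w$ of any configuration $C$ satisfies
\[
|w|\le\min_{x\in C}|x|+O(\Lambda).
\]
Thus every ball centered at the mean is an exclusion zone with slack $O(\Lambda)$. The same holds if at least two thirds of the electorate is distributed according to $\mu$ and the rest submit arbitrary rankings.
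\end{theorem}

The idea is that when $k$ candidates remain, only the coordinates with index near $\log k$ matter much. There are few enough earlier coordinates that we can partition the voters finely along them. There are so many later coordinates that $k$ candidates cannot make much use of them.

\begin{proof}
Fix the count and a candidate $x\in C$. In both versions of the theorem, $z_k$ has share at most $1/k$, so
\begin{equation}\label{eq:share}
\mu(g_k>0)\le\frac{3}{2k}.
\end{equation}
For $0\le j\le\log_2d$, let $P_j$ be the projection onto the coordinates $2^j\le i<2^{j+1}$, and let $b_j=2^{j/2}\sigma_{2^j}$. The terms of $\Lambda$ with $2^{j-1}<i\le2^j$ sum to at least $b_j/2$, so
\begin{equation}\label{eq:blocks}
\sum_jb_j\le2\Lambda .
\end{equation}
For $n\ge0$, put $N_n=16^{2^n}$ and $k_n=N_n^4$. Let $K$ be an absolute constant to be chosen, and set
\[
\rho=2K\Lambda,\qquad R=|w|+2\rho,\qquad T=\{c\in C:|c|\le R\},\qquad T_n=T\cap C_{k_{n+1}}.
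\]

\emph{Step 1: a convex core of voters.} Let $G$ be the set of all $v$ satisfying
\begin{align}
|P_jv|&\le Kb_j&&\text{for all }j,\label{eq:core1}\\
\max_{c\in T_n}|\langle P_jv,c\rangle|&\le KRb_j2^{(n-j)/4}&&\text{for all }0\le n\le j.\label{eq:core2}
\end{align}
The set $G$ is convex. We claim that $\mu(G)\ge4/5$ if $K$ is large enough.

The vector $P_jV$ is the image of an isotropic log-concave vector of dimension at most $2^j$ under a linear map of norm $\sigma_{2^j}$. The left side of~\eqref{eq:core1} has mean at most $b_j$, and variance $O((j+1)\sigma_{2^j}^2)$ by (P). The left side of~\eqref{eq:core2} is a maximum of at most $2k_{n+1}=e^{O(2^n)}$ linear functions. By Lemma~\ref{lem:max}, its mean is
\[
O\bigl(R\sigma_{2^j}2^{(j+n)/4}\bigr)=O\bigl(Rb_j2^{(n-j)/4}\bigr),
\]
and by (P) its variance is $O((j+1)R^2\sigma_{2^j}^2)$. None of these implied constants depends on $K$. For large $K$, Chebyshev's inequality bounds the two failure probabilities by $O(K^{-2}(j+1)2^{-j})$ and $O(K^{-2}(j+1)2^{-(j+n)/2})$. Their sum over all $j$ and $n$ is $O(K^{-2})$, which proves the claim. Fix such a $K$.

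By~\eqref{eq:blocks} and~\eqref{eq:core1}, every $v\in G$ has $|v|\le\rho$. The winner is present in every round, and $|v-c|\le|v-w|$ implies $|c|\le R$. So the nearest candidates to a voter in $G$ always lie in $T$.

\emph{Step 2: partitions of the core.} Fix $n\ge0$. For each block $j<n$, choose a net of mesh $2^{j-n}Kb_j$ in the ball of radius $Kb_j$ in the range of $P_j$. The usual volume bound gives such a net with at most $(3\cdot2^{n-j})^{2^j}$ points. Classify each $v\in G$ by the net points nearest to its projections $P_jv$. Up to null sets, this partitions $G$ into convex pieces, whose number is at most
\[
\prod_{j<n}(3\cdot2^{n-j})^{2^j}\le12^{2^n}\le N_n .
\]
Call this partition $\mathcal Q_n$, and note that $\mathcal Q_0=\{G\}$.

Let $c\in T_n$. On a piece of $\mathcal Q_n$, the oscillation of $\langle P_jv,c\rangle$ is at most $2KRb_j2^{j-n}$ for $j<n$. By~\eqref{eq:core2}, it is at most $2KRb_j2^{(n-j)/4}$ for $j\ge n$. So the oscillation of $\langle v,c\rangle$ on the piece is at most
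\[
\omega_n=2KR\sum_jb_j2^{-|n-j|/4}.
\]
By~\eqref{eq:blocks}, $\sum_n\omega_n=O(R\Lambda)$.

Call a piece of $\mathcal Q_n$ \emph{light} if its measure is below $N_n^{-2}$, and \emph{heavy} otherwise. Let $H$ be what remains of $G$ after deleting the light pieces of all the partitions. Then $\mu(H)\ge4/5-\sum_n1/N_n>1/2$.

\emph{Step 3: summing the losses.} If $z_k\notin T$, then $g_k=0$ on $G$. Otherwise, $g_k$ agrees on $G$ with the positive part of
\[
\delta_k(v)=\min_{c\in T\cap C_{k-1}}\Bigl(2\langle v,z_k-c\rangle+|c|^2-|z_k|^2\Bigr).
\]
This function is concave. If $k\le k_{n+1}$, all candidates in the formula belong to $T_n$, so $\delta_k$ has oscillation at most $4\omega_n$ on each piece of $\mathcal Q_n$.

Suppose $k_n<k\le k_{n+1}$. By~\eqref{eq:share}, the set $\{g_k>0\}$ fills at most a fraction $\frac32N_n^{-2}\le1/N_n$ of any heavy piece of $\mathcal Q_n$. Apply the Transfer Lemma on each heavy piece, and sum over pieces and rounds. Since $\log(k_{n+1}/k_n)=4\log N_n$,
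\[
\sum_{k_n<k\le k_{n+1}}\int_Hg_k\,d\mu\le\frac{4\omega_n}{\log N_n}\sum_{k_n<k\le k_{n+1}}\frac3{2k}\le24\,\omega_n .
\]
Now suppose $2\le k\le k_0=2^{16}$. Since $\mu(g_k>0)\le3/4<\mu(G)$, the loss vanishes somewhere on $G$, and therefore $g_k\le4\omega_0$ throughout $G$. These rounds contribute $O(\omega_0)$.

The total loss integrated over $H$ is thus $O(R\Lambda)$. So some $v\in H$ has $\sum_kg_k(v)=O(R\Lambda)$. For this voter, the telescoping bound in Lemma~\ref{lem:loss} gives
\[
(|w|+|x|)(|w|-|x|-2\rho)\le|v-w|^2-|v-x|^2\le O(R\Lambda).
\]
If $|w|\le2\rho$, we are done. Otherwise $R\le2|w|$, and dividing by $|w|+|x|$ gives $|w|-|x|\le2\rho+O(\Lambda)=O(\Lambda)$.
\end{proof}

The theorem is also informative when voters and candidates share a bounded space. Suppose that positions are divisions of a unit budget among $d+1$ uses, and voters are uniform on this simplex. Then $\sigma_i^2=1/((d+1)(d+2))$, so the slack is $O(1/\sqrt d)$, while the space has diameter $\sqrt2$.

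\subsection{A matching lower bound for every Gaussian}

One might expect the right slack to be the typical distance of a voter from the mean, $\sigma=(\sum_i\sigma_i^2)^{1/2}$, which can be much smaller than $\Lambda$. However, a single count can collect a separate push from each scale.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. For Euclidean voters drawn from any mean-zero Gaussian on $\R^d$ with $d\ge2$, and any $r\ge0$, some configuration contains a candidate of norm $r$ and can only be won by a candidate of norm at least $r+\kappa\Lambda$.
\end{theorem}

\begin{proof}[Proof sketch]
We select disjoint blocks of coordinates whose sizes grow and whose variances shrink geometrically. Each block carries a layer of candidates, one for each sign pattern. Layers on smaller blocks stand farther from the mean, but their higher variance lets them attract the voters whose signs they match. Each layer squeezes out the one just inside it, starting with the candidate of norm $r$. The gaps between layers add up to $\Omega(\Lambda)$. The full proof is in Appendix~\ref{app:gauss}.
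\end{proof}

\subsection{Consequences for distortion}

The \emph{social cost} of a position $c$ is $\SC(c)=\E|V-c|$. The \emph{distortion} of IRV on $\mu$ is the supremum of $\SC(w)/\min_{x\in C}\SC(x)$ over all configurations, of any size, and all tiebreaks.

\begin{corollary}\label{cor:distortion}
Let $d\ge2$. With Euclidean voters, the distortion of IRV is $O(\Lambda/\sigma)$ on every log-concave distribution and $\Theta(\Lambda/\sigma)$ on every Gaussian. In particular, it is $O(1)$ on isotropic log-concave distributions, and its supremum over log-concave distributions on $\R^d$ is $\Theta(\sqrt{\log d})$.
\end{corollary}
\begin{proof}
Jensen's inequality gives $\SC(x)\ge|x|$. By Borell's lemma~\cite{borell}, every log-concave vector $Y$ has $\E|Y|=\Omega((\E|Y|^2)^{1/2})$, so also $\SC(x)=\Omega(\sigma)$. By~\eqref{eq:blocks}, $\sigma\le\sum_jb_j\le2\Lambda$. Theorem~\ref{thm:upper} now gives $\SC(w)\le|w|+\sigma\le|x|+O(\Lambda)$, which proves the upper bound. For a Gaussian, Theorem~\ref{thm:lower} with $r=0$ gives $\SC(w)\ge\kappa\Lambda$, while $\SC(0)\le\sigma$.

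If all $\sigma_i$ are equal, then $\Lambda\le2\sigma$. In general, Cauchy--Schwarz gives $\Lambda/\sigma\le(\sum_{i\le d}1/i)^{1/2}$, with equality when $\sigma_i=i^{-1/2}$.
\end{proof}

\section{IRV in hyperrectangles}\label{sec:box}

We now take up the setting of the nonexistence theorem in~\cite{tuk25}. Let $d\ge2$ and $p\in\{1,2\}$. Suppose that $L_p$ voters are uniform on
\[
M=[0,1]\times[0,h_2]\times\dots\times[0,h_d],
\]
and that candidates lie in $M$. Define
\[
\eta=\sum_{i=2}^dh_i^p,\qquad S_\alpha=\{c\in M:\alpha\le c_1\le1-\alpha\}.
\]
For $p=2$, $\eta$ is the total variance of coordinates $2,\dots,d$ divided by the variance of the first. Theorem~\ref{thm:upper} charges for every coordinate, including the first. Here we show that the first coordinate contributes no slack at all.

The other coordinates add between $0$ and $\eta$ to $\|v-c\|_p^p$. This gives a comparison that we use repeatedly.
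\begin{enumerate}
\item[($*$)] Suppose the first coordinates of two candidates differ by at least $\gamma$, where $\eta<\gamma\le1$. A voter whose first coordinate is at distance $t>\eta/(2\gamma)$ from their midpoint strictly prefers the candidate on her side of it.
\end{enumerate}
Indeed, that candidate's advantage in the first coordinate is at least $2t\gamma>\eta$ for $p=2$, and at least $\min\{\gamma,2t\}>\eta$ for $p=1$.

We first perturb the argument of~\cite[Theorem~1]{tuk24} to bound the effect of one round.

\begin{lemma}\label{lem:round}
If $\alpha\le1/6$, $k\ge2$, and $C_k$ meets $S_\alpha$, then $C_{k-1}$ meets $S_{\alpha-10\eta}$.
\end{lemma}
\begin{proof}
Let $\ell=\alpha-10\eta$, which we may assume is positive. If the claim fails, then $z_k\in S_\alpha$, and every other candidate in $C_k$ is \emph{left} (first coordinate below $\ell$) or \emph{right} (above $1-\ell$). By symmetry, let the first coordinate of $z_k$ be $a\le1/2$. Put
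\[
y_L=\frac{a+\ell}2+\frac{\eta}{2(a-\ell)},\qquad y_R=\frac{a+1-\ell}2-\frac{3\eta}2 .
\]
By ($*$) with $\gamma=a-\ell\ge10\eta$, voters with $v_1>y_L$ prefer $z_k$ to every left candidate. By ($*$) with $\gamma=1/3$, voters with $v_1<y_R$ prefer $z_k$ to every right candidate.

If there is no left candidate, then $z_k$ has share at least $y_R>1/2$. Otherwise, each left candidate has share at most $y_L$, while $z_k$ has at least $y_R-y_L$. Since $3\ell\le1/2-30\eta$,
\[
y_R-2y_L\ge\frac{1/2-a}{2}+\frac{27\eta}{2}-\frac\eta{a-\ell}.
\]
For $a\le1/4$, this exceeds $1/8-1/10>0$. For $a>1/4$, we have $a-\ell>1/12$, and it is again positive. In every case $z_k$ does not have the smallest share, a contradiction.
\end{proof}

Iterating the lemma would give slack $10m\eta$. To remove the factor $m$ we again sum losses. Since $L_1$ losses need not come from concave functions, we replace the Transfer Lemma by the following estimate, proved in Appendix~\ref{app:box}.

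\begin{lemma}\label{lem:cube}
Let $g_k$, for $k>250$, be nonnegative functions on $[0,1]^d$ that are $\lambda_i$-Lipschitz in coordinate $i$. If each set $\{g_k>0\}$ has volume at most $12/k$, then $\sum_k\int g_k\le148\sum_i\lambda_i$.
\end{lemma}

\begin{theorem}\label{thm:box}
Let $p\in\{1,2\}$, $\alpha\le1/6$, and $K_*=12000$. With uniform $L_p$ voters on $M$ and candidates in $M$, every configuration that meets $S_\alpha$ has its IRV winner in $S_{\alpha-K_*\eta}$. That is, $S_\alpha$ is an exclusion zone with slack $K_*\eta$.
\end{theorem}
\begin{proof}
We may assume that $K_*\eta<\alpha$ and $w\notin S_\alpha$. Let $k^*$ be the largest $k$ for which $C_k$ misses $S_\alpha$. For $k\le k^*$, each candidate in $C_k$ is left (first coordinate below $\alpha$) or right (above $1-\alpha$). Let $a_k$ be the largest first coordinate of a left candidate in $C_k$. By Lemma~\ref{lem:round} and symmetry, we may assume that $a_{k^*}\ge\alpha-10\eta$.

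We claim that for $4\le k\le k^*$, a left candidate survives round $k$ and
\begin{equation}\label{eq:frontier}
a_{k-1}\ge a_k-10\eta .
\end{equation}
Otherwise, in the first round where this fails, $z_k$ has first coordinate $a_k$ and every other left candidate is more than $10\eta$ to its left. By ($*$), $z_k$ receives all voters with
\[
a_k+\frac1{20}<v_1<\frac{a_k+5/6}{2}-\eta .
\]
Its share is then at least $1/3-1/20-\eta>1/4\ge1/k$, a contradiction.

Suppose that $k^*>250$, and consider the window $W=\{v\in M:1/4\le v_1\le1/3\}$. By ($*$), a voter in $W$ prefers a candidate with first coordinate $a_k$ to every right candidate. Taking $\gamma=6\eta$, she also prefers it to every candidate with first coordinate below $a_k-6\eta$. Together with~\eqref{eq:frontier}, this shows that for $250<k\le k^*$, both $f_k$ and $f_{k-1}$ are, on $W$, minima over candidates with first coordinates in $[a_k-16\eta,a_k]$.

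For such a candidate $c$, the function $\|v-c\|_p^p-(v_1-a_k)^p$ on $W$ is $32\eta$-Lipschitz in $v_1$ and $ph_i^{p-1}$-Lipschitz in $v_i$ for $i\ge2$. Taking minima preserves these constants, and taking the difference $g_k$ at most doubles them. After rescaling $W$ to the unit cube, we may therefore take $\lambda_1=6\eta$ and $\lambda_i=4h_i^p$, which sum to $10\eta$. Since $\mu(W)=1/12$, Lemma~\ref{lem:loss} shows that $\{g_k>0\}$ fills at most a fraction $12/k$ of $W$. By Lemma~\ref{lem:cube}, the average of $f_{250}-f_{k^*}$ over $W$ is at most $1480\eta$. But at every $v\in W$,
\[
f_{250}(v)-f_{k^*}(v)\ge(v_1-a_{250})^p-(v_1-a_{k^*})^p-\eta\ge\frac{a_{k^*}-a_{250}}6-\eta .
\]
Hence $a_{250}\ge a_{k^*}-8886\eta$.

Whether or not $k^*>250$, the set $C_{\min\{k^*,250\}}$ thus meets $S_{\alpha-8896\eta}$. At most $249$ rounds remain, and by Lemma~\ref{lem:round} they cost at most $2490\eta$.
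\end{proof}

For $p=2$, $\alpha=1/6$, and $\eta\le2/3$, the order of the slack cannot be improved. The position $(1/6-\eta/4,h_2/2,\dots,h_d/2)$ is closer to the center of $M$ than $(1/6,0,\dots,0)$ is, so by central symmetry it wins their pairwise contest.

\begin{corollary}\label{cor:chain}
In the setting of Theorem~\ref{thm:box}:
\begin{enumerate}
\item[(a)] With $m$ independent uniformly random candidates, the winner lies in $S_{1/6-K_*\eta}$ with probability at least $1-3^{-m}$.
\item[(b)] Consider a chain of $n$ elections in which the first includes the center of $M$, each later one includes a possible winner of its predecessor, and a corner can win the last. Then $n\ge1/(6K_*\eta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), all candidates miss $S_{1/6}$ with probability $3^{-m}$. For (b), induction shows that the $i$th winner lies in $S_{1/6-iK_*\eta}$, and $S_\alpha$ contains a corner only if $\alpha\le0$.
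\end{proof}

For a rectangle of aspect ratio $L$, part (b) gives $\Omega(L)$ elections for $L_1$ voters and $\Omega(L^2)$ for $L_2$ voters. The chains in~\cite[Appendix~A]{tuk25} have lengths $O(L)$ and $O(L^2)$, respectively.

\section{Discussion}

An exact exclusion zone is destroyed by any election that moves the winner across its boundary, however slightly. Measuring the size of that movement gives a different picture of IRV in higher dimensions. For log-concave Euclidean voters, a central candidate keeps the winner within $O(\Lambda)$ of the mean, regardless of who else runs. For uniform voters on a long hyperrectangle, the one-dimensional zone survives with a small margin.

Our constants are large, and we have not tried to optimize them. In particular, neither upper bound says anything about the square. It would be interesting to know whether a corner of the square can win once the candidates are sufficiently dense. Our lower bound is specific to Gaussians and uses up to $2^d$ candidates, so the exact order of the slack for other log-concave electorates, or for small fields, remains open.

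We have also assumed a continuum of voters, most of whom form one log-concave group. Two natural next cases are an evenly polarized mixture of such groups and a finite sample of voters facing candidates who are placed after the sample is drawn. Finally, slack is defined for every voting rule, and it may distinguish between rules whose exact exclusion zones are all trivial.

\appendix
\section{Additional proofs}

\subsection{IRV with Gaussian voters}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\epsilon=e^{-50}$ and $\theta=\epsilon/10$, and fix an integer $L$ with $2^{1-L}\le\theta$. The variables $X_i=V_i/\sigma_i$ are independent standard normals.

\emph{Choosing blocks.} For $h\ge0$, let
\[
A_h=\{i<d:2^{-h-1}<\sigma_i/\sigma_1\le2^{-h}\},\qquad y_h=\sigma_12^{-h}\sqrt{|A_h|}.
\]
Since $d\ge2$ and $\sum_{i\in A_h}i^{-1/2}\le2\sqrt{|A_h|}$, we have $\Lambda\le2\sum_{i<d}\sigma_i/\sqrt i\le4\sum_hy_h$. So the sum of $y_h$ over some residue class modulo $L$ is at least $\Lambda/(4L)$.

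Scan that class in increasing order. Keep the first nonempty $A_h$, and afterward keep each set that is at least $100$ times as large as the last one kept. The sets skipped between a kept set $A_h$ and the next kept set, if any, contribute at most $10y_h\sum_{l\ge1}2^{-lL}\le y_h$. So the kept sets carry at least half of the sum.

Call the kept sets $B_1,\dots,B_J$. Let $n_j=|B_j|$ and $\tau_j=(n_j^{-1}\sum_{i\in B_j}\sigma_i^{-2})^{-1/2}$, which lies between the smallest and largest $\sigma_i$ in $B_j$. Then
\[
n_{j+1}\ge100n_j,\qquad\tau_{j+1}\le\theta\tau_j,\qquad\tau_J\ge\sigma_d,\qquad\Gamma:=\sum_j\tau_j\sqrt{n_j}\ge\frac{\Lambda}{16L}.
\]

\emph{The configuration.} Let $r_0=r\sqrt{1-\theta^2}$ and $R_{J+1}=\theta r$. For $j\le J$, let $R_j=R_{j+1}+\epsilon\tau_j\sqrt{n_j}$ and $s_j=R_j\tau_j$. Layer $j\le J$ consists of the $2^{n_j}$ candidates
\[
r_0e_d+\frac{s_j}{\sqrt{n_j}}\sum_{i\in B_j}\pm\frac{e_i}{\sigma_i},
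\]
where the $e_i$ are the standard basis vectors. Layer $J+1$ is the single candidate $re_d$, and we put $s_{J+1}=(r-r_0)\sigma_d$. Every candidate in layer $j$ has squared norm $r_0^2+R_j^2$.

A voter ranks candidates by $\langle V,c\rangle-|c|^2/2$. After subtracting the common term $r_0V_d-r_0^2/2$, the \emph{utility} of a candidate $c$ in layer $j$ is
\[
s_j\xi_c-R_j^2/2 .
\]
Here $\xi_c=n_j^{-1/2}\sum_{i\in B_j}\pm X_i$ for $j\le J$, and $\xi_c=X_d$ for $j=J+1$. Each $\xi_c$ is standard normal. The largest $\xi_c$ in layer $j\le J$ is $U_j/\sqrt{n_j}$, where $U_j=\sum_{i\in B_j}|X_i|$.

For $l\le j\le J$, we have
\begin{equation}\label{eq:layers}
s_{j+1}\le\theta s_j,\qquad
\frac{\epsilon s_j\sqrt{n_j}}2\le\frac{R_j^2-R_{j+1}^2}2\le\epsilon s_j\sqrt{n_j},\qquad
\frac{R_l^2-R_{j+1}^2}2\le s_l\sqrt{n_j}.
\end{equation}
The first inequality for $j=J$ uses $r-r_0\le\theta^2r\le\theta R_J$. The last uses $R_l-R_{j+1}\le2\epsilon\tau_l\sqrt{n_j}$.

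\emph{The order of elimination.} Suppose that layers $1,\dots,j$ are intact, that $N\ge1$ candidates of layer $j+1$ remain, and that no others do. Write $n=n_j$. We show that the next candidate eliminated belongs to layer $j+1$.

By~\eqref{eq:layers}, a candidate $c$ in layer $j+1$ receives a vote only if
\[
U_j/\sqrt n\le\theta\max\{\xi_c,0\}+\epsilon\sqrt n .
\]
This requires $U_j\le2\epsilon n$ or $\xi_c\ge10\sqrt n$. The first event has probability at most $(2\pi)^{-n/2}(4\epsilon n)^n/n!\le(5\epsilon)^n$, by the formula for the volume of an $L_1$ ball. The second has probability at most $e^{-50n}$. These add to at most $e^{-48n}$. So the smallest share in layer $j+1$ is at most
\begin{equation}\label{eq:weak}
\min\{1/N,e^{-48n}\}\le N^{-1/2}e^{-24n}.
\end{equation}

Now fix a candidate $c$ in a layer $l\le j$. Let $u=\sqrt{2\log(2N)}$ and $t=3\sqrt n+\theta u$. We use the bound $\Pr(X_1>y)\ge\frac13e^{-y^2}$ for $y\ge0$. It follows from Jensen's inequality, since
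\[
\Pr(X_1>y)=\tfrac12e^{-y^2/2}\,\E e^{-y|X_1|}\ge\tfrac12e^{-y^2/2-y\sqrt{2/\pi}}\ge\tfrac12e^{-y^2-1/\pi}.
\]
The following events involve disjoint sets of coordinates and so are independent.
\begin{enumerate}
\item For all $i\in B_l$, $X_i$ has the sign of $c_i$ and $|X_i|>t/\sqrt{n_l}$. This has probability at least $3^{-n}e^{-t^2}$. On this event $c$ is the best candidate in its layer, and by~\eqref{eq:layers} its utility exceeds $s_l(2\sqrt n+\theta u)-R_{j+1}^2/2$.
\item For all $q<j$ with $q\ne l$ and all $i\in B_q$, $|X_i|<\epsilon/2$. This has probability at least $(\epsilon/3)^{n/99}\ge e^{-n}$. On this event, by~\eqref{eq:layers}, utilities in each such layer $q$ are below $-R_{q+1}^2/2\le-R_{j+1}^2/2$.
\item If $l\ne j$, then $U_j\le2n$. By Markov's inequality, this has probability at least $1/2$. On this event, when $l\ne j$, utilities in layer $j$ are at most $2s_j\sqrt n-R_{j+1}^2/2$.
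\item Every remaining $c'$ in layer $j+1$ has $\xi_{c'}\le u$. By a union bound, this has probability at least $1/2$. On this event their utilities are at most $\theta s_ju-R_{j+1}^2/2$.
\end{enumerate}
Since $s_l\ge s_j$, the voter chooses $c$ when all four events hold. Using $t^2\le18n+4\theta^2\log(2N)$, the share of $c$ is at least
\[
\tfrac14\,3^{-n}e^{-19n}(2N)^{-4\theta^2}\ge N^{-1/2}e^{-22n}.
\]
This is strictly larger than~\eqref{eq:weak}, as required.

By induction, layers $J+1,J,\dots,2$ are eliminated in that order, and the winner lies in layer $1$. Its squared norm is
\[
r_0^2+(\theta r+\epsilon\Gamma)^2=r^2+2r\theta\epsilon\Gamma+\epsilon^2\Gamma^2\ge(r+\theta\epsilon\Gamma)^2 .
\]
The theorem follows with $\kappa=\theta\epsilon/(16L)$.
\end{proof}

\subsection{IRV in hyperrectangles}\label{app:box}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
We use the logarithmic Sobolev inequality for the uniform distribution on a box with side lengths $\ell_i$: every Lipschitz function $g$ satisfies
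\begin{equation}\label{eq:lsi}
\E\left[g^2\log\frac{g^2}{\E g^2}\right]\le\sum_i\ell_i^2\,\E(\partial_ig)^2 .
\end{equation}
This follows from Gross's inequality for the standard Gaussian~\cite{gross}, whose right side is $2\E|\nabla g|^2$. Indeed, the normal distribution function is $(2\pi)^{-1/2}$-Lipschitz and maps the standard normal to the uniform distribution on $[0,1]$. By Jensen's inequality, the left side of~\eqref{eq:lsi} is at least $\E[g^2]\log(1/\Pr(g\ne0))$.

Reorder the coordinates so that $\lambda_1\ge\dots\ge\lambda_d$. Fix $k>250$ and let $q=\lfloor\frac13\log(k/12)\rfloor\ge1$. The volume $a$ of $\{g_k>0\}$ is at most $12/k\le e^{-3q}$. Cut coordinate $i$ into $\lceil q/i\rceil$ equal intervals. This divides the cube into at most
\[
\prod_{i\le q}\frac{q+i}{i}=\binom{2q}q\le e^{2q}
\]
congruent boxes, with side lengths at most $\min\{1,i/q\}$. The set $\{g_k>0\}$ fills at most a fraction $e^{-q}$ of each box. The gradient of $g_k$ vanishes almost everywhere outside that set. Applying~\eqref{eq:lsi} in each box and summing gives
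\[
q\int g_k^2\le a\sum_i\lambda_i^2\min\{1,i/q\}^2 .
\]
By Cauchy--Schwarz,
\[
\int g_k\le\frac{12}k\,\Phi_q(\lambda),\qquad\text{where}\quad\Phi_q(\lambda)=\Bigl(\frac1q\sum_i\lambda_i^2\min\{1,i/q\}^2\Bigr)^{1/2}.
\]
The values of $k$ that give a fixed $q$ lie in $[12e^{3q},12e^{3q+3})$, so the sum of $12/k$ over them is at most $37$. It remains to show that $\sum_{q\ge1}\Phi_q(\lambda)\le4\sum_i\lambda_i$.

Each $\Phi_q$ is a norm, and $\lambda$ is a nonnegative combination of vectors consisting of $n$ ones followed by zeros. It therefore suffices to treat such a vector, for which
\[
\sum_q\Phi_q\le\sqrt n\Bigl(\sum_{q\le n}q^{-1/2}+n\sum_{q>n}q^{-3/2}\Bigr)\le4n.\qedhere
\]
\end{proof}

\end{document}
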